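\documentclass[11pt]{article}

\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{a4wide}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\re}{Re}

\begin{document}

\title{The overshoot of generalized proportional fractional delayed systems\\
near the Caputo limit}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider exponentially weighted generalized proportional fractional systems
of order $0<\alpha<1$, with given matrices and delay $\tau$. Their overshoot,
taken over all time-dependent nonlinearities with a given Lipschitz constant
$L>0$, is the threshold for finite time stability. First, we find its exact
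exponential rate as the proportionality parameter $\mu$ tends to the Caputo
value $1$. On the infinite horizon, this rate is $\alpha$ times the mean, over
all delays between $0$ and $\tau$, of the nonnegative worst-case growth
exponent of the Caputo system. Then, we prove that the overshoot is bounded
uniformly in $\mu$, for some $L>0$, if and only if the linear Caputo system
has no characteristic root in the closed right half-plane for any delay in
$[0,\tau]$. An example shows that a linear system which is stable for $\mu=1$
can have an exponentially large overshoot for $\mu$ close to $1$, even without
any nonlinearity.
\end{abstract}

% ------------------------------------------------------------------
\section{Introduction}

A system is finite time stable when its transient stays below a prescribed
level on a prescribed interval. For fractional delayed systems, this property
is usually certified by an upper estimate, obtained from an inequality of
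Gr\"onwall, H\"older or Halanay type \cite{DuLu,Lazarevic,Nguyen,ZT23}. Such
estimates do not tell whether a large transient really occurs, or what causes
it.

Here, we study these questions for the generalized proportional fractional
systems (GPFSs) of Zitane and Torres \cite{ZT24}:
\begin{equation}\label{sys}
\left\{
\begin{array}{ll}
{}^C\!D_0^{\alpha,\mu}y(t)=e^{-\eps t}
\left[Ay(t)+By(t-\tau)+f(t,y(t),y(t-\tau))\right], & t\ge0,\\[2pt]
y(t)=\phi(t), & t\in[-\tau,0],
\end{array}
\right.
\end{equation}
where $0<\alpha<1$, $0<\mu\le1$, $\eps=(1-\mu)/\mu$, $\tau>0$, $A$ and $B$ are
real $n\times n$ matrices, $\phi$ is continuous, $f$ has Lipschitz constant
$L$ with $f(t,0,0)=0$, and ${}^C\!D_0^{\alpha,\mu}$ is the derivative of Jarad
et al.\ \cite{Jarad}. For $\mu=1$, this is a Caputo system. Lowering $\mu$
damps the memory and weakens the right-hand side, so one might expect it to be
harmless. We ask: \emph{how large is the transient when $\mu$ is slightly
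smaller than $1$, and does stability at $\mu=1$ keep it bounded?}

The closest work is \cite{ZT24}, together with its tempered counterpart
\cite{ZT23}. Both give sufficient conditions in terms of $\|A\|$, $\|B\|$ and
$L$, with bounds that diverge with the horizon, and \cite{ZT23} leaves
necessary conditions for future study. Lyapunov conditions for scalar delayed
GPFSs are given in \cite{Bohner}. Two-sided estimates of the transient peak
were recently obtained in \cite{Kostic} for time-invariant fractional Cauchy
problems. For slowly varying delay equations of integer order, Wirth
\cite{Wirth} relates the asymptotic exponential behavior to a limit family. We
know of no result that answers the question above.

The answer comes from the weight $e^{-\eps t}$. After a change of the time
unit, \eqref{sys} resembles near time $t$ the Caputo system with delay
$\tau e^{-\eps t/\alpha}$. It therefore passes slowly through \emph{all
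shorter delays}. Let $K_\mu(T,L)$ be the worst-case overshoot on $[0,T]$, and
let $\Lambda_L(h)\ge0$ be the worst-case growth exponent of the Caputo system
with delay $h$ (Definitions~\ref{def:K} and~\ref{def:Lambda}). Our
contributions are the following.
\begin{description}
\item[(i)] For all $A$, $B$ and $L>0$,
$$
\lim_{\mu\uparrow1}\,(1-\mu)\log K_\mu(\infty,L)
=\frac{\alpha}{\tau}\int_0^\tau\Lambda_L(h)\dd h,
$$
and a similar formula holds on horizons of order $1/\eps$
(Theorem~\ref{th:main}). As $L\downarrow0$, the integrand decreases to the
positive part of the spectral abscissa (Theorem~\ref{th:small}).

\item[(ii)] The overshoot is bounded uniformly in $\mu$ and $T$, for some
$L>0$, exactly when there is no characteristic root with $\re s\ge0$ for any
delay in $[0,\tau]$. Otherwise it is exponentially large in $1/(1-\mu)$ for
every $L>0$ (Theorem~\ref{th:dich}).

\item[(iii)] For every $\alpha\in(0,1)$, we give a planar system with $f=0$
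that is stable at $\mu=1$ and whose overshoot is exponentially large as
$\mu\uparrow1$ (Examples~\ref{ex:2} and~\ref{ex:3}).
\end{description}

The lower bound in (i) uses the nonlinearity to splice growing solutions
together. This idea goes back to Millionshchikov's rotation method
\cite{Mill}, and we adapt the form it takes in the quasi-controllability
argument of Kozyakin and Pokrovskii \cite{Kozyakin}. The additional ingredient
is Lemma~\ref{lem:memory}: because of the fractional memory, a long range of
stable delays can be crossed at only polynomial cost. For Caputo equations
without delay, the impossibility of fast decay as $t\to\infty$ is known from
\cite{Cong}.

% ------------------------------------------------------------------
\section{Preliminaries}

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the spectral norm,
$y_\tau(t)=y(t-\tau)$, and $\hat y$ for the Laplace transform. Complex powers
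are principal. We put $k(t)=t^{\alpha-1}/\Gamma(\alpha)$ and denote by
$I^\alpha F=k*F$ the Riemann--Liouville integral. Constants $C$ may change
from line to line.

\begin{definition}[See \cite{Jarad}]
The generalized proportional fractional integral and Caputo derivative are
$$
I_0^{\alpha,\mu}F(t)=\mu^{-\alpha}\int_0^te^{-\eps(t-s)}k(t-s)F(s)\dd s,\qquad
{}^C\!D_0^{\alpha,\mu}y=I_0^{1-\alpha,\mu}\left[(1-\mu)y+\mu y'\right].
$$
\end{definition}

Let $\mathcal F_L$ be the set of continuous maps
$f:[0,\infty)\times\R^n\times\R^n\to\R^n$ with $f(t,0,0)=0$ and
$|f(t,u,v)-f(t,u',v')|\le L(|u-u'|+|v-v'|)$. As in \cite{Alzabut,ZT24}, the
solution of \eqref{sys} is the unique continuous extension of $\phi$ such that
\begin{equation}\label{mild}
y(t)=e^{-\eps t}\phi(0)+\mu^{-\alpha}e^{-\eps t}
I^\alpha\left[Ay+By_\tau+f(\cdot,y,y_\tau)\right](t),\qquad t\ge0.
\end{equation}

\begin{definition}\label{def:K}
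For $0<T\le\infty$ and $L\ge0$, the overshoot $K_\mu(T,L)$ is the supremum of
$|y(t)|$ over $0\le t\le T$, $\max|\phi|\le1$ and $f\in\mathcal F_L$.
\end{definition}

\begin{remark}
Finite time stability with respect to $\{c_1,c_2,T\}$ means that
$\max|\phi|\le c_1$ implies $|y|<c_2$ on $[0,T]$. The class $\mathcal F_L$ is
invariant under rescaling of $y$. Hence this property holds for all
$f\in\mathcal F_L$ if $c_2/c_1>K_\mu(T,L)$, and fails for some
$f\in\mathcal F_L$ if $c_2/c_1<K_\mu(T,L)$.
\end{remark}

\begin{definition}\label{def:Lambda}
Let $K_1^{(h)}$ be the overshoot for $\mu=1$ with $\tau$ replaced by $h>0$.
For $h\ge0$, let $\Delta_h(s)=s^\alpha\Id-A-Be^{-sh}$. We set
$$
\Lambda_L(h)=\limsup_{T\to\infty}\frac{\log K_1^{(h)}(T,L)}{T},\qquad
\sigma(h)=\sup\bigl(\{0\}\cup\{\re s:\re s>0,\ \det\Delta_h(s)=0\}\bigr).
$$
\end{definition}

Let $G_h$ be the kernel with $\hat G_h=\Delta_h^{-1}$. Thus the solution of
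$z=I^\alpha[Az+Bz_h+u]$ with zero history is $G_h*u$. The next lemma is a
standard consequence of the Paley--Wiener theorem.

\begin{lemma}[Cf.\ {\cite[Chapter~2]{GLS}}]\label{lem:PW}
If $c\ge0$ and $\det\Delta_h(s)\ne0$ for $\re s\ge c$, then
$e^{-ct}G_h(t)\in L^1(0,\infty)$. The set of $h$ satisfying this hypothesis
with $c=0$ is open in $[0,\infty)$, and $h\mapsto G_h\in L^1$ is continuous on
it.
\end{lemma}

\begin{proof}
The function $E(t)=t^{\alpha-1}E_{\alpha,\alpha}(-t^\alpha)$, extended by zero
to $t\le0$, is integrable, with $\hat E=1/(s^\alpha+1)$. We have
$\Delta_h=(s^\alpha+1)(\Id-\hat V_h)$, where
$V_h(t)=E(t)(\Id+A)+E(t-h)B$. The Paley--Wiener theorem states that, for
$V\in L^1$, the element $\Id-V$ is invertible in the convolution algebra $L^1$
with a unit adjoined if and only if $\det(\Id-\hat V)\neq0$ on $\re s\ge0$.
Apply it to $e^{-ct}V_h(t)$. The last assertions follow because
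$h\mapsto V_h\in L^1$ is continuous, the invertible elements form an open set,
and inversion is continuous.
\end{proof}

We also use the two-constants theorem, in the unit disc slit along $[r,1)$.

\begin{lemma}[See {\cite[Section~4.3]{Ransford}}]\label{lem:two}
For each $r\in(0,1)$ there is $\vartheta\in(0,1)$ with the following property.
If $\Psi$ is a holomorphic $\mathbb C^n$-valued function in the unit disc,
$|\Psi|\le C$ there, and $|\Psi|\le C\beta$ on $[r,1)$ with $0\le\beta\le1$,
then $|\Psi(\zeta)|\le C\beta^\vartheta$ for $|\zeta|\le r$.
\end{lemma}

% ------------------------------------------------------------------
\section{Overshoot of delayed GPFSs}

Fix $L>0$ and put $a=\|A\|+\|B\|+2L$. We separate the two parameters in
\eqref{mild}. Given $\gamma>0$ and $\eps\ge0$, let $p(t)=\gamma e^{-\eps t}$.
A \emph{trajectory} is a continuous function $y$ on $[-\tau,\infty)$, together
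with a locally bounded measurable \emph{input} $w$, such that
\begin{equation}\label{traj}
y(t)=e^{-\eps t}y(0)+p(t)I^\alpha F(t),\qquad F=Ay+By_\tau+w,\qquad t\ge0.
\end{equation}
We write $M(t)=\max_{[-\tau,t]}|y|$. The trajectory is \emph{admissible} on an
interval, by default $[0,\infty)$, if $|w|\le L(|y|+|y_\tau|)$ there.
Equivalently,
\begin{equation}\label{fb}
w=Py+Qy_\tau\quad\text{with measurable $P,Q$ such that }
\|P(t)\|,\|Q(t)\|\le L.
\end{equation}
Indeed, one can split $w$ in the proportion $|y|:|y_\tau|$ and take $P$ and
$Q$ of rank at most one.

Let $K(T;\gamma,\eps)\ge1$ be the supremum of $M(T)$ over the admissible
trajectories with $M(0)\le1$. Then
$$
K_\mu(T,L)=K\bigl(T;\mu^{-\alpha},(1-\mu)/\mu\bigr).
$$
To see this, note first that solutions of \eqref{mild} are admissible.
Conversely, mollifying $P$ and $Q$ gives linear members of $\mathcal F_L$. The
mollifications converge in $L^r_{\rm loc}$ for $1/\alpha<r<\infty$, so the
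solutions converge locally uniformly, by the H\"older and fractional
Gr\"onwall inequalities. Finally, for $\eps=0$, the change of time
$t\mapsto\gamma^{1/\alpha}t$ gives
\begin{equation}\label{scale}
\lambda(\gamma):=\limsup_{T\to\infty}\frac{\log K(T;\gamma,0)}{T}
=\gamma^{1/\alpha}\Lambda_L(\gamma^{1/\alpha}\tau).
\end{equation}

We begin by bounding the influence of the past.

\begin{lemma}\label{lem:restart}
For every trajectory and $t\ge t_0\ge0$,
\begin{equation}\label{restart}
y(t)=\psi(t)+p(t)\int_{t_0}^tk(t-s)F(s)\dd s,\qquad\text{with }|\psi(t)|\le M(t_0).
\end{equation}
If the trajectory is admissible and
$q(t)=\left(2ap(t)/\Gamma(1+\alpha)\right)^{1/\alpha}$, then
\begin{equation}\label{tail}
M\bigl(t+1/q(t)\bigr)\le2M(t)\quad\text{and, if }\eps>0,\quad
\sup|y|\le2^{1+2q(t)/\eps}M(t).
\end{equation}
\end{lemma}

\begin{proof}
For $t>t_0$, consider the kernel of the generalized arcsine law
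\cite[Chapter~XIV]{Feller},
$$
\varpi(r)=\frac{\sin\pi\alpha}{\pi}\,
\frac{(t-t_0)^\alpha}{(t_0-r)^\alpha(t-r)},\qquad r<t_0.
$$
It is a probability density on $(-\infty,t_0)$. Moreover,
$\int_s^{t_0}\varpi(r)k(r-s)\dd r=k(t-s)$ for $s<t_0$, since the substitution
$v=\frac{(t_0-r)(t-s)}{(t_0-s)(t-r)}$ reduces this identity to
$\int_0^1v^{-\alpha}(1-v)^{\alpha-1}\dd v=\pi/\sin\pi\alpha$. With
$r^+=\max(r,0)$, Fubini's theorem gives
$$
e^{\eps t}\psi(t)=y(0)+\gamma\int_0^{t_0}k(t-s)F(s)\dd s
=\int_{-\infty}^{t_0}\varpi(r)e^{\eps r^+}y(r^+)\dd r,
$$
which proves \eqref{restart}. For an admissible trajectory it follows that
$$
|y(t+s)|\le M(t)+\tfrac12e^{-\eps s}\bigl(q(t)s\bigr)^\alpha M(t+s),\qquad s\ge0.
$$
This yields the first part of \eqref{tail}. It also yields
$\sup|y|\le2M(t)$ when $q(t)\le\eps$. While $q>\eps>0$, a time step of length
$1/q$ replaces $q$ by $qe^{-\eps/(\alpha q)}\le q-\eps/2$. Hence at most
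$2q(t)/\eps$ steps are needed to reach $q\le\eps$.
\end{proof}

In the next three lemmas, $0<\gamma\le2$ and $0\le\eps\le1$. Put
$\omega(t)=2t^\alpha/\Gamma(1+\alpha)$, so that
$|I^\alpha F(t+s)-I^\alpha F(t)|\le\omega(s)\sup_{[0,t+s]}|F|$. Fix a unit
vector $\xi$ and a number $\delta\in(0,1/4]$ such that
\begin{equation}\label{delta}
2\delta\le\tau,\qquad a\,\omega(\delta)\le\frac1{32},\qquad
\sum_{j\ge1}\frac{(2a)^j(2\delta)^{j\alpha}\Gamma(\alpha)}{\Gamma(j\alpha+\alpha)}
\le\frac12.
\end{equation}
For $0<d\le\delta$, a \emph{$d$-pulse} is a trajectory that vanishes on
$[-\tau,0]$, has input of norm at most $1$ on $[0,d]$, and is admissible on
$(d,\infty)$. Let $R(T;\gamma,\eps)$ be the supremum of $M(T)$ over all
$\delta$-pulses. We need two facts about pulses.
\begin{description}
\item[(P1)] Let $z$ have zero history and input $Pz+Qz_\tau+u$, where $P,Q$
are as in \eqref{fb}, $|u|\le1$, and $u=0$ outside $[0,\delta]$. Then
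$M(\delta)\le\omega(\delta)(aM(\delta)+1)$, so $|z|\le1/a$ on $[0,\delta]$.
Consequently, $z/2$ is a $\delta$-pulse. Every $d$-pulse has this form.

\item[(P2)] For fixed $T$, the function $R(T;\cdot,\cdot)$ is Lipschitz.
Indeed, a $\delta$-pulse is determined by its input on $[0,\delta]$ and by
$P,Q$ on $(\delta,\infty)$. These data range over a set independent of
$(\gamma,\eps)$, and the Gr\"onwall estimate of the dependence on
$(\gamma,\eps)$ is uniform over that set.
\end{description}

A \emph{continuation} of a trajectory from $t_0$ is a trajectory with the same
history and the same input up to $t_0$, which is admissible on
$(t_0,\infty)$.

\begin{lemma}\label{lem:graft}
Let $\bar M>0$ and $0<\rho\le1$. Suppose that a trajectory satisfies
$|y|\le\bar M$ on $[-\tau,t_0]$, $|w|\le a\bar M$ on $[0,t_0]$, and
$|y(t_0)|\ge\rho\bar M$. Put $d=\delta\rho^{1/\alpha}$.
\begin{description}
\item[(a)] For every $d$-pulse $z$ with parameters $(p(t_0),\eps)$ and every
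$s\ge0$, some continuation $\tilde y$ from $t_0$ satisfies
$|\tilde y(t_0+s)|\ge\frac L4\rho\bar M|z(s)|$.
\item[(b)] The supremum of $M(t_0+\delta+T)$ over the continuations from $t_0$
is at least
$$
c_0\,p(t_0)\,\rho^{1+1/\alpha}\,\bar M\,R(T;p(t_0+\delta),\eps),
\qquad c_0=L^2\delta k(2\delta)/32.
$$
\end{description}
\end{lemma}

\begin{proof}
We first prove a splicing statement. Let $y^0$ be any trajectory with zero
input and $|y^0|\ge m_0>0$ on $(t_0,t_0+d]$, where $0<d\le\delta$. Let $z$ be
a $d$-pulse with parameters $(p(t_0),\eps)$, and write its input after time
$d$ as $Pz+Qz_\tau$. Redefine $y^0$ after $t_0+d$ by using the feedback
matrices $P(t-t_0)$ and $Q(t-t_0)$. By linearity,
$$
y^\pm=y^0\pm\tfrac12Lm_0\,z(\cdot-t_0)
$$
are trajectories, where $z$ is extended by zero. After $t_0+d$ their inputs
have the form \eqref{fb}. On $(t_0,t_0+d]$ their inputs have norm at most
$Lm_0/2$, while $|y^\pm|\ge m_0/2$ by (P1). Thus both are continuations, and
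\begin{equation}\label{splice}
\max_\pm|y^\pm(t_0+s)|\ge\tfrac12Lm_0|z(s)|,\qquad s\ge0.
\end{equation}

(a) Let $y^0$ be the continuation of $y$ with zero input, and let $M'$ be the
larger of $\bar M$ and $\max_{[t_0,t_0+d]}|y^0|$. Then $|F|\le2aM'$ on
$[0,t_0+d]$. For $0\le s\le d$, equation \eqref{traj} gives
$$
|y^0(t_0+s)-e^{-\eps s}y(t_0)|
=p(t_0+s)\,|I^\alpha F(t_0+s)-I^\alpha F(t_0)|
\le4aM'\omega(d)\le\rho M'/8.
$$
Hence $M'\le2\bar M$. Since $e^{-\eps s}\ge3/4$, we get
$|y^0|\ge\rho\bar M/2$ on $[t_0,t_0+d]$. Now apply \eqref{splice}.

(b) Let $z$ be the $d$-pulse with parameters $(p(t_0),\eps)$ and input
$\mathbf 1_{[0,d]}\xi$. On $[0,2\delta]$ the delayed term vanishes. There, the
Neumann series of $z$ starts with
$z_0(t)=p(t_0+t)I^\alpha\mathbf 1_{[0,d]}(t)\xi$, and its $j$th term has norm
at most $p(t_0+t)(2a)^jI^{(j+1)\alpha}\mathbf 1_{[0,d]}(t)$. Comparing the
kernels and using \eqref{delta}, we obtain $|z-z_0|\le|z_0|/2$. Therefore
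$|z|\ge p(t_0)\,d\,k(2\delta)/4$ on $[\delta,2\delta]$. Apply \eqref{splice}
to $z$ on this interval. The resulting continuations of $z$ are $d$-pulses,
and the supremum of their norms up to time $\delta+T$ is at least
$\frac L8p(t_0)\,d\,k(2\delta)R(T;p(t_0+\delta),\eps)$. It remains to use (a).
\end{proof}

For $T>0$, define two finite time rates, with $R=R(T;\gamma,\eps)$:
$$
\lambda_T^-(\gamma,\eps)=\frac1T\log\max\Bigl(1,\frac{LR}8\Bigr),\qquad
\lambda_T^+(\gamma,\eps)=\frac1T\log\Bigl(1+2a\Bigl(1+\frac T\delta\Bigr)R\Bigr).
$$
They satisfy
\begin{equation}\label{gap}
0\le\lambda_T^+-\lambda_T^-\le
\frac1T\log\Bigl(1+\frac{16a}{L}\Bigl(1+\frac T\delta\Bigr)\Bigr).
\end{equation}

\begin{lemma}\label{lem:iter}
Let $N\ge1$ be an integer and $\nu=\min_{0\le t\le NT}\lambda_T^-(p(t),\eps)$.
Then
\begin{equation}\label{iter}
\nu NT\le\log K(NT;\gamma,\eps)\le
T\sum_{j=0}^{N-1}\ \max_{jT\le t\le(j+1)T}\lambda_T^+(p(t),\eps).
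\end{equation}
If $\nu>0$, then also $R(NT;\gamma,\eps)\ge(4/L)e^{\nu NT}$.
\end{lemma}

\begin{proof}
Take a nonzero admissible trajectory, with input written as in \eqref{fb}.
Apply \eqref{restart} at $t_0=jT$ and put $\psi=y$ before $t_0$. The function
$y-\psi$ starts at $t_0$ with zero history. Its input is
$P(y-\psi)+Q(y-\psi)_\tau+u$, where $u=(A+P)\psi+(B+Q)\psi_\tau$ satisfies
$|u|\le aM(t_0)$. On $[t_0,t_0+T]$, split $u$ into at most $1+T/\delta$ pieces
supported in intervals of length $\delta$. By (P1), the response to a piece
starting at time $t$ is $2aM(t_0)$ times a shifted $\delta$-pulse with
parameters $(p(t),\eps)$. Hence
$$
M(t_0+T)\le M(t_0)\max_{t_0\le t\le t_0+T}e^{T\lambda_T^+(p(t),\eps)},
$$
and the upper bound follows.

For the lower bounds we may assume $\nu>0$. Then
$R(T;p(t),\eps)\ge8e^{\nu T}/L$ for $0\le t\le NT$. Suppose that the
hypotheses of Lemma~\ref{lem:graft} hold at a time $t_j\le jT$, with $j<N$,
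$\rho=1$ and $\bar M=M_j$. By part (a), some continuation has on
$[t_j,t_j+T]$ a maximum norm $M_{j+1}\ge e^{\nu T}M_j$. The hypotheses then
hold again at a time $t_{j+1}$ where this maximum is attained. To bound $K$,
start at $t_0=0$ with the constant history $\xi$. To bound $R$, start with a
$\delta$-pulse whose maximum norm $M_1$ on $[0,T]$ is at least
$4e^{\nu T}/L$. Since $M_1>1/a$, this maximum is attained at a time
$t_1>\delta$ by (P1), and $|w|\le aM_1$ on $[0,t_1]$. All continuations from
$t_1$ are again $\delta$-pulses.
\end{proof}

For $\eps=0$, Lemma~\ref{lem:iter} gives
$\lambda_T^-(\gamma,0)\le\lambda(\gamma)\le\lambda_T^+(\gamma,0)$. By
\eqref{gap} and (P2), the function $\lambda$ is uniformly continuous on
$(0,2]$. Moreover, for every $\eta>0$ there are $T_\eta,\eps_\eta>0$ such that
\begin{equation}\label{freeze}
|\lambda_{T_\eta}^\pm(\gamma,\eps)-\lambda(\gamma)|\le\eta
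\qquad(0<\gamma\le2,\ 0\le\eps\le\eps_\eta).
\end{equation}

The lower bound in \eqref{iter} is lost as soon as the rate vanishes
somewhere. The following lemma allows us to cross such a range.

\begin{lemma}\label{lem:memory}
Let $0<\kappa\le\theta<\infty$ and $C_0>0$. There are $m,\eps_0>0$ with the
following property. Let $0<\eps\le\eps_0$, $e^{-\theta}\le\gamma\le2$ and
$\kappa/\eps\le S\le\theta/\eps$. If the trajectory $z$ with zero history and
input $\mathbf 1_{[0,\delta]}\xi$ satisfies $|z|\le C_0$ on $[0,S]$, then
$$
\beta:=\max_{S-\kappa/\eps\le t\le S}|z(t)|\ge\eps^m.
$$
\end{lemma}

\begin{proof}
The constants below do not depend on $\eps$, $\gamma$ or $S$. We may assume
$\beta\le1$ and $\kappa/(2\eps)\ge\tau$. Put $t_1=S-\kappa/(2\eps)\ge S/2$.
We have $z=pI^\alpha F$, with $|F|\le C$ and $p\ge e^{-2\theta}$ on $[0,S]$,
and $|F|\le a\beta$ on $[t_1,S]$. Define, for $|\zeta|<1$ and $t>t_1$,
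$$
\Psi(\zeta)=\int_0^1(1-\zeta x)^{\alpha-1}F(t_1x)\dd x,\qquad
H(t)=\int_0^{t_1}k(t-s)F(s)\dd s=t_1k(t)\Psi(t_1/t).
$$
Since $|1-\zeta x|\ge1-x$, we have $|\Psi|\le C$ in the unit disc. For
$t_1<t\le S$,
$$
|H(t)|=\Bigl|\frac{z(t)}{p(t)}-\int_{t_1}^tk(t-s)F(s)\dd s\Bigr|
\le CS^\alpha\beta,\qquad t_1k(t)\ge\frac{S^\alpha}{2\Gamma(\alpha)}.
$$
Thus $|\Psi|\le C\beta$ on $[r,1)$, where
$r=1-\kappa/(2\theta)\ge t_1/S\ge1/2$. By Lemma~\ref{lem:two},
$|\Psi|\le C\beta^\vartheta$ on the disc $|\zeta|\le r$, and hence also on
$[0,1)$. In particular,
\begin{equation}\label{Hsmall}
|H(t)|\le C\eps^{-\alpha}\beta^\vartheta\qquad\text{for all }t>t_1.
\end{equation}

The $j$th Taylor coefficient of $\Psi$ is the moment
$F_j=\int_0^1x^jF(t_1x)\dd x$ multiplied by
$(1-\alpha)(2-\alpha)\cdots(j-\alpha)/j!\ge(1-\alpha)/(j+1)$. Cauchy's
estimate gives $|F_j|\le C(j+1)2^j\beta^\vartheta$. Expanding the exponential
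and using $\eps t_1\le\theta$, we obtain
\begin{equation}\label{Fsmall}
\Bigl|\int_0^{t_1}F(s)\dd s\Bigr|+\Bigl|\int_0^{t_1}e^{-\eps s}F(s)\dd s\Bigr|
\le C\eps^{-1}\beta^\vartheta.
\end{equation}
Integrating $pI^\alpha[F\mathbf 1_{[0,t_1]}]$ over $(0,\infty)$ gives
$$
\int_0^{t_1}z\dd t=\gamma\eps^{-\alpha}\int_0^{t_1}e^{-\eps s}F(s)\dd s
-\int_{t_1}^\infty pH\dd t.
$$
By \eqref{Hsmall} and \eqref{Fsmall}, this vector has norm at most
$C\eps^{-2}\beta^\vartheta$. On the other hand, the definition of $F$ yields
$$
\delta\xi=\int_0^{t_1}F\dd t-(A+B)\int_0^{t_1}z\dd t+B\int_{t_1-\tau}^{t_1}z\dd t.
$$
Therefore $\delta\le C\eps^{-2}\beta^\vartheta$, and we can take
$m=3/\vartheta$.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{th:main}
Let $0<\alpha<1$ and $L>0$. The function $\Lambda_L$ is bounded and continuous
on $(0,\tau]$. For every $\theta\in(0,\infty]$, with $\eps=(1-\mu)/\mu$,
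\begin{equation}\label{main}
\lim_{\mu\uparrow1}\ \eps\log K_\mu(\theta/\eps,L)
=\frac\alpha\tau\int_{\tau e^{-\theta/\alpha}}^{\tau}\Lambda_L(h)\dd h.
\end{equation}
\end{theorem}

\begin{proof}
Continuity follows from \eqref{scale} and the continuity of $\lambda$.
Boundedness follows from the first part of \eqref{tail}, which gives
$\lambda(\gamma)\le C\gamma^{1/\alpha}$. Put $\ell(x)=\lambda(e^{-x})$. By
\eqref{scale}, the right-hand side of \eqref{main} equals
$\int_0^\theta\ell(x)\dd x$. Let $\gamma=\mu^{-\alpha}=(1+\eps)^\alpha$, which
tends to $1$, and write $K(T)=K(T;\gamma,\eps)$. Suppose first that
$\theta<\infty$.

\emph{Upper bound.} Use \eqref{iter} with $T=T_\eta$ and
$N=\lceil\theta/(\eps T_\eta)\rceil$. By \eqref{freeze} and convergence of
Riemann sums,
$\limsup\eps\log K(\theta/\eps)\le\int_0^\theta\ell+\eta\theta$. Then let
$\eta\to0$.

\emph{Lower bound.} Fix $\eta>0$ and an integer $J\ge2$. Let
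$\kappa=\theta/J$, $x\in\{\kappa,2\kappa,\dots,(J-1)\kappa\}$ and
$t_*=x/\eps$. Take $m$ from Lemma~\ref{lem:memory} with $C_0=8/L$. We claim
that, for small $\eps$, some admissible trajectory with $M(0)\le1$ satisfies
\begin{equation}\label{late}
|y(t_1)|\ge\eps^{m+1}K(t_*)\qquad\text{for some }t_1\in[t_*-\kappa/\eps,\,t_*].
\end{equation}
Choose an admissible trajectory with $M(0)\le1$ and a time $t_0\in[0,t_*]$
such that $|y(t_0)|=M(t_*)\ge K(t_*)/2$. (If $K(t_*)\le2$, the constant
history $\xi$ will do.) If $t_0\ge t_*-\kappa/\eps$, the claim holds.
Otherwise, put $S=t_*-t_0$. Lemma~\ref{lem:graft}(a), with $\rho=1$, gives
$$
K(t_*)\ge\frac L8K(t_*)\,R(S;p(t_0),\eps).
$$
Hence $R(S;p(t_0),\eps)\le8/L$, and Lemma~\ref{lem:memory} applies with the
parameters $(p(t_0),\eps)$. It provides a $\delta$-pulse of norm at least
$\eps^m$ at some time in $[S-\kappa/\eps,S]$. A second use of
Lemma~\ref{lem:graft}(a) proves \eqref{late}.

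Now apply Lemma~\ref{lem:graft}(b) at $t_1$, with $\bar M=K(t_*)$,
$\rho=\eps^{m+1}$ and $T=NT_\eta$, where
$N=\lfloor(\kappa/\eps-\delta)/T_\eta\rfloor$. For small $\eps$, we get
$$
K\bigl((x+\kappa)/\eps\bigr)\ge\eps^{C}K(x/\eps)\,R(NT_\eta;p(t_1+\delta),\eps).
$$
Let $\ell_x$ be the minimum of $\ell$ on $[x-\kappa,x+\kappa]$. By
\eqref{freeze}, the number $\nu$ of Lemma~\ref{lem:iter} associated with the
last factor is at least $\ell_x-2\eta$ for small $\eps$. If $\ell_x>2\eta$,
that lemma gives
$$
\eps\log K\bigl((x+\kappa)/\eps\bigr)\ge\eps\log K(x/\eps)
+\kappa(\ell_x-2\eta)-o(1).
$$
If $\ell_x\le2\eta$, the same inequality holds because $K$ is nondecreasing.
Summing over $x$ and using $K(\kappa/\eps)\ge1$, we obtain
$$
\liminf_{\eps\to0}\ \eps\log K(\theta/\eps)\ge\kappa\sum_x\ell_x-2\eta\theta.
$$
Letting $\eta\to0$ and $J\to\infty$ proves \eqref{main} for finite $\theta$.

\emph{Infinite horizon.} By \eqref{tail}, for each finite $\theta$,
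$$
0\le\eps\log K(\infty)-\eps\log K(\theta/\eps)\le\eps\log2+Ce^{-\theta/\alpha},
$$
with $C$ independent of $\theta$. Let $\eps\to0$ and then $\theta\to\infty$.
\end{proof}

\begin{remark}
The integrand in \eqref{main} is nonnegative. The growth gained over separate
ranges of unstable delays adds up, and the stable ranges between them take
nothing back. Lemma~\ref{lem:memory}, which is responsible for this, is false
for $\alpha=1$, as the scalar case $A=-1$, $B=0$ shows.
\end{remark}

For weak nonlinearities, the rate is determined by the characteristic roots.

\begin{theorem}\label{th:small}
For every $h>0$, $\Lambda_L(h)$ decreases to $\sigma(h)$ as $L\downarrow0$.
Consequently,
\begin{equation}\label{small}
\lim_{L\downarrow0}\ \lim_{\mu\uparrow1}\ (1-\mu)\log K_\mu(\infty,L)
=\frac\alpha\tau\int_0^\tau\sigma(h)\dd h.
\end{equation}
\end{theorem}

\begin{proof}
Consider the Caputo system with delay $h$. For $f=0$ and $\re s>\Lambda_0(h)$,
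$$
\Delta_h(s)\hat y(s)=s^{\alpha-1}\phi(0)+Be^{-sh}\int_{-h}^0e^{-st}\phi(t)\dd t.
$$
Concentrating $\phi$ near $0$, we see that the range of $\Delta_h(s)$ contains
$\R^n$. So $\Delta_h(s)$ is invertible, and
$\Lambda_L(h)\ge\Lambda_0(h)\ge\sigma(h)$.

Conversely, let $c>\sigma(h)$. By Lemma~\ref{lem:PW}, the number
$g_c=\int_0^\infty e^{-ct}\|G_h(t)\|\dd t$ is finite. An admissible trajectory
with $M(0)\le1$ satisfies $y=y(0)+G_h*u$ for $t\ge0$, where
$|u|\le a+L(|y|+|y_h|)$. Hence $Y=\max_{-h\le t\le T}e^{-ct^+}|y(t)|$
satisfies $Y\le1+g_c(a+2LY)$. If $2Lg_c<1$, this bounds $Y$ independently of
$T$, so that $\Lambda_L(h)\le c$. Formula \eqref{small} now follows from
Theorem~\ref{th:main} by dominated convergence.
\end{proof}

\begin{remark}\label{rem:zero}
By monotonicity, the right-hand side of \eqref{small} is an upper bound for
$\limsup_{\mu\uparrow1}(1-\mu)\log K_\mu(\infty,0)$. This bound can be strict,
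so the hypothesis $L>0$ in Theorem~\ref{th:main} is needed. Take
$A=\mathrm{diag}(1,0)$, $B=\mathrm{diag}(0,2)$ and $\tau>\log2$. The two
scalar blocks have abscissas $\sigma_1(h)=1$ and $\sigma_2(h)$, the positive
root of $s^\alpha e^{sh}=2$. These cross at $h=\log2$. For $f=0$ the blocks
decouple, so the rate is at most
$\frac\alpha\tau\max_j\int_0^\tau\sigma_j
<\frac\alpha\tau\int_0^\tau\max_j\sigma_j$.
\end{remark}

We now characterize finite time stability that is uniform in $\mu$ and $T$.

\begin{theorem}\label{th:dich}
Let $0<\alpha<1$, and consider the condition
\begin{equation}\label{H}
\det\Delta_h(s)\ne0\qquad\text{for all }\re s\ge0\text{ and all }h\in[0,\tau].
\end{equation}
\begin{description}
\item[(a)] If \eqref{H} holds and $g=\max_{0\le h\le\tau}\|G_h\|_{L^1}$, then
$\sup_{0<\mu\le1}K_\mu(\infty,L)<\infty$ for every $0\le L<1/(2g)$.
\item[(b)] If \eqref{H} fails, then
$\lim_{\mu\uparrow1}(1-\mu)\log K_\mu(\infty,L)>0$ for every $L>0$.
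\end{description}
\end{theorem}

\begin{proof}
(a) We may assume $L>0$. By Lemma~\ref{lem:PW}, there are $\tau'>\tau$ and
$g'<1/(2L)$ such that $\{G_h:0\le h\le\tau'\}$ is a compact subset of the ball
of radius $g'$ in $L^1$. We can therefore choose $\eta>0$ with
$(1+\eta)\tau\le\tau'$ and
$$
\chi:=2Lg'+a\max_{0\le h\le\tau'}\int_0^\infty
\|G_h(r)\|\bigl(1-e^{-\eta(r+\tau)}\bigr)\dd r<1.
$$
Take an admissible trajectory with $\gamma=(1+\eps)^\alpha$ and $M(0)\le1$. If
$\eps>\eta$, then $q(0)/\eps\le C(1+1/\eta)$, and \eqref{tail} gives the
required bound.

Let $\eps\le\eta$. Define $t_\eta$ by $p(t_\eta)^{1/\alpha}=\eps/\eta$, with
$t_\eta=\infty$ if $\eps=0$. Fix a finite $t_*\in[0,t_\eta]$ and put
$b=p(t_*)^{1/\alpha}$, so that $\eps/b\le\eta$ and $b\tau\le\tau'$. Let
$z=b^\alpha I^\alpha F$, extended by zero to negative times. By \eqref{traj},
$$
z(t)=e^{-\eps(t_*-t)}y(t)-e^{-\eps t_*}y(0),\qquad0\le t\le t_*.
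$$
Hence $|y(t)-z(t)|\le1+(1-e^{-\eps(t_*-t)})M(t_*)$ on $[-\tau,t_*]$. The
function $u=F-Az-Bz_\tau$ thus satisfies
$$
|u(t)|\le a+\bigl[2L+a\bigl(1-e^{-\eps(t_*-t+\tau)}\bigr)\bigr]M(t_*),
\qquad0\le t\le t_*.
$$
Rescaling time in $z=b^\alpha I^\alpha[Az+Bz_\tau+u]$ gives
$z(t_*)=\int_0^{bt_*}G_{b\tau}(r)u(t_*-r/b)\dd r$. Therefore
$$
|y(t_*)|\le1+ag'+\chi M(t_*).
$$
As $t_*$ was arbitrary, $M\le(1+ag')/(1-\chi)$ up to time $t_\eta$. If
$\eps>0$, then $q(t_\eta)/\eps=C/\eta$, and \eqref{tail} covers all later
times.

(b) Let $\Delta_{h_0}(s_0)v=0$, where $\re s_0\ge0$, $h_0\in[0,\tau]$ and
$v\ne0$. Choose $v$ real if $s_0$ is real. Take $s=s_0+x$ with $x>0$ small,
take $h\in(0,\tau]$ close to $h_0$, and put
$U=(v,e^{-sh}v)\in\mathbb C^{2n}$. We claim that there are constant real
matrices $P,Q$ of norm at most $L$ with
$$
[P\ \ Q]\,U=\Delta_h(s)v.
$$
The right-hand side tends to zero as $(s,h)\to(s_0,h_0)$. If $s_0$ is real,
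both vectors are real and $|U|\ge|v|$, so the claim is clear. If $s_0$ is not
real, it suffices to check that the real and imaginary parts of $U$ are
independent at $(s_0,h_0)$. If they were dependent, multiplying $v$ by a
nonzero scalar would make $U$ real there. Then $s_0^\alpha v=[A\ \ B]\,U$
would be real, although $v$ is real and $s_0^\alpha$ is not.

Thus $s$ is a characteristic root for $A+P$, $B+Q$ and the delay $h$. The
first part of the proof of Theorem~\ref{th:small}, applied to these matrices,
gives $\Lambda_L(h)\ge\re s>0$. Since $\Lambda_L$ is continuous and
nonnegative, Theorem~\ref{th:main} completes the proof.
\end{proof}

\begin{remark}\label{rem:caputo}
For $\mu=1$, the proof of (a) uses only the delay $h=\tau$. Hence
$K_1(\infty,L)<\infty$ for small $L$ whenever $\det\Delta_\tau(s)\ne0$ on
$\re s\ge0$. The shorter delays matter only for $\mu<1$.
\end{remark}

% ------------------------------------------------------------------
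\section{Applications}

We illustrate both cases of Theorem~\ref{th:dich}, and then the homogeneous
case.

\begin{example}\label{ex:1}
Consider \eqref{sys} with the order, delay and matrices of
\cite[Example~1]{ZT24}:
$$
\alpha=0.2,\qquad\tau=0.2,\qquad A=\mathrm{diag}(0.1,-0.2),\qquad
B=\mathrm{diag}(-0.3,-0.2).
$$
A root with $\re s\ge0$ and $h\le\tau$ solves
$s^\alpha=A_{jj}+B_{jj}e^{-sh}$ for some $j$. Hence $|s|\le0.4^5$ and
$|e^{-sh}-1|<0.003$. The right-hand side then has negative real part, while
$\re s^\alpha\ge0$. So \eqref{H} holds. For small $L$, a single ratio
$c_2/c_1$ gives finite time stability for all $\mu\in(0,1]$ and all $T$.

For $L>0$, no criterion that uses the matrices only through $\|A\|$ and
$\|B\|$ can prove this. It would also apply to $A=0.2\,\Id$ and $B=0.3\,\Id$,
for which \eqref{H} fails.
\end{example}

\begin{example}\label{ex:2}
Fix $\alpha\in(0,1)$ and identify $\R^2$ with $\mathbb C$. Let $\tau=3\pi$,
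and let $A$ and $B$ be the multiplications by $i^\alpha$ and
$-i\beta\,i^\alpha$, where $\beta>0$ is small. Up to conjugation, the
characteristic roots solve $s^\alpha=i^\alpha(1-i\beta e^{-sh})$. A solution
with $\re s\ge0$ must be close to $i$. Near $i$ there is exactly one solution,
namely
$$
s=i+\frac\beta\alpha e^{-ih}+O(\beta^2),\qquad\text{uniformly for }h\in[0,\tau].
$$
For $h=\tau$ its real part is negative. By Remark~\ref{rem:caputo},
$K_1(\infty,L)<\infty$ for small $L$. However,
$\sigma(h)=(\beta/\alpha)\max(\cos h,0)+O(\beta^2)$, and
Theorem~\ref{th:small} gives
$$
\lim_{L\downarrow0}\ \lim_{\mu\uparrow1}\ (1-\mu)\log K_\mu(\infty,L)
=\frac\beta\pi+O(\beta^2)>0.
$$
\end{example}

\begin{example}\label{ex:3}
The large overshoot in Example~\ref{ex:2} persists when $f=0$. We prove that
\begin{equation}\label{hom}
\liminf_{\mu\uparrow1}\ (1-\mu)\log K_\mu(\infty,0)\ge\frac{\beta}{3\pi}+O(\beta^2)>0.
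\end{equation}
Write $K=K_\mu(\infty,0)$ and $\gamma=(1+\eps)^\alpha$. Let $y$ solve
\eqref{mild} with $f=0$, $y(0)=1$ and $y=0$ on $[-\tau,0)$. Approximation by
continuous histories gives $|y|\le K$, and then \eqref{mild} gives
$|y(t)|\le e^{-\eps t}(1+Ct^\alpha)K$. Hence $\hat y$ is holomorphic for
$\re s>-\eps$, satisfies $|\hat y|\le C\eps^{-2}K$ for $\re s\ge0$, and
$$
\hat y(s)=\frac1{s+\eps}+\Theta(s+\eps)\hat y(s+\eps),\qquad
\Theta(s)=\gamma i^\alpha s^{-\alpha}(1-i\beta e^{-s\tau}).
$$
Assume $\beta e^\tau<1$. On the simply connected domain
$\Omega=\{\re s>-1\}\setminus(-1,0]$, define
$$
W(s)=\bigl(\gamma i^\alpha\eps^{-\alpha}\bigr)^{s/\eps}\,
e^{-\alpha\log\Gamma(1+s/\eps)}
\prod_{j\ge1}\bigl(1-i\beta e^{-(s+j\eps)\tau}\bigr)^{-1},
$$
with the usual holomorphic branch of $\log\Gamma$. Then
$W(s+\eps)=\Theta(s+\eps)W(s)$, and so
$$
(W\hat y)(s)-(W\hat y)(s+\eps)=\frac{W(s)}{s+\eps}.
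$$
Put $X=e^{\pi/2}$. For small $\beta$ and $\eps$, we have
$|\Theta|\le X^{-\alpha/2}<1$ on $[X,\infty)$. Thus $W\to0$ along this ray,
and $\int_X^\infty|W|\le C\max_{[X,X+\eps]}|W|$. Integrate the last identity
along the segment from $i/2$ to $X$ and then along the ray. By Cauchy's
theorem,
\begin{equation}\label{telescope}
\int_{i/2}^{i/2+\eps}W(s)\hat y(s)\dd s=\int_{i/2}^{\infty}\frac{W(s)}{s+\eps}\dd s.
\end{equation}

The formulas of Stirling and Euler--Maclaurin give
$W(s)=\eps^{\alpha/2}e^{\Phi(s)/\eps}W_0(s)(1+O(\eps))$, locally uniformly in
$\Omega$. Here $W_0$ is holomorphic, independent of $\eps$ and free of zeros,
and
\begin{align*}
\Phi(s)&=\Phi_0(s)-\int_0^\infty\log\bigl(1-i\beta e^{-(s+r)\tau}\bigr)\dd r
=\Phi_0(s)+\frac{i\beta}{\tau}e^{-s\tau}+O(\beta^2),\\
\Phi_0(s)&=\alpha s\,(1+i\pi/2-\log s).
\end{align*}
On the right-hand side of \eqref{telescope}, replace the segment from $i/2$ to
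$X$ by the arc $s=\frac i2e^{i\varphi}$, $0\le\varphi\le\log2$, followed by
the spiral $s=ie^{(1-i)x}$, $-\log2\le x\le\pi/2$. Along these two curves,
respectively,
$$
\frac{\mathrm d}{\mathrm d\varphi}\re\Phi_0
=-\frac\alpha2\bigl(\varphi\sin\varphi+(\log2)\cos\varphi\bigr)<0,\qquad
\frac{\mathrm d}{\mathrm dx}\re\Phi_0=-2\alpha xe^x\cos x.
$$
So, on the spiral, $\re\Phi_0$ has a unique and nondegenerate maximum. Its
value is $0$, and it is attained at the simple zero $i$ of $\Phi_0'$.

For small $\beta$, the function $\Phi'$ has a simple zero
$s_\beta=i+O(\beta)$. Move the spiral near $i$, by $O(\beta)$ in the $C^2$
norm, so that it passes through $s_\beta$. On the new spiral, $\re\Phi$ has a
unique and nondegenerate maximum at $s_\beta$. Along the arc it still
decreases. Moreover,
$$
\re\Phi(s_\beta)=O(\beta^2),\qquad\re\Phi(i/2)=-\beta/\tau+O(\beta^2).
$$
The arc and the ray $[X,\infty)$ are therefore negligible. By the saddle point
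method \cite[Chapter~4]{Olver}, the right-hand side of \eqref{telescope} has
modulus at least $C^{-1}\eps^{(1+\alpha)/2}e^{\re\Phi(s_\beta)/\eps}$. The
left-hand side has modulus at most $C\eps^{-1}Ke^{\re\Phi(i/2)/\eps}$.
Comparing the two proves \eqref{hom}.
\end{example}

% ------------------------------------------------------------------
\section{Conclusion}

For $0<\alpha<1$, arbitrary matrices and any Lipschitz constant $L>0$, we have
found the exponential rate of the worst-case overshoot of \eqref{sys} as
$\mu\uparrow1$. The rate involves every delay shorter than the actual one.
This leads to a necessary and sufficient condition for finite time stability,
uniform in $\mu$ and $T$, under sufficiently weak nonlinearities. In
particular, a system that is stable only thanks to its delay never has this
uniform property. We have not determined the exact rate for $f=0$, where
Remark~\ref{rem:zero} gives an upper bound and Example~\ref{ex:3} shows that
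stability at $\mu=1$ does not force the rate to vanish.

% ------------------------------------------------------------------
\begin{thebibliography}{99}

\bibitem{Alzabut}
J. Alzabut, T. Abdeljawad, F. Jarad and W. Sudsutad,
A Gronwall inequality via the generalized proportional fractional derivative
with applications, J. Inequal. Appl. {\bf 2019} (2019), Paper No.~101.

\bibitem{Bohner}
M. Bohner and S. Hristova,
Stability for generalized Caputo proportional fractional delay
integro-differential equations, Bound. Value Probl. {\bf 2022} (2022), Paper No.~14.

\bibitem{Cong}
N. D. Cong, H. T. Tuan and H. Trinh,
On asymptotic properties of solutions to fractional differential equations,
{\tt arXiv:1810.12520}.

\bibitem{DuLu}
F. Du and J. G. Lu,
New criterion for finite-time stability of fractional delay systems,
Appl. Math. Lett. {\bf 104} (2020), Paper No.~106248.

\bibitem{Feller}
W. Feller,
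{\it An introduction to probability theory and its applications}, Vol.~II,
2nd ed., Wiley, New York, 1971.

\bibitem{GLS}
G. Gripenberg, S.-O. Londen and O. Staffans,
{\it Volterra integral and functional equations},
Cambridge University Press, Cambridge, 1990.

\bibitem{Jarad}
F. Jarad, T. Abdeljawad and J. Alzabut,
Generalized fractional derivatives generated by a class of local proportional
derivatives, Eur. Phys. J. Spec. Top. {\bf 226} (2017), 3457--3471.

\bibitem{Kostic}
V. R. Kosti\'c, J. P. Mangi and I. Uzelac Buji\v{s}i\'c,
A Kreiss theorem for fractional Cauchy problems with a finite slow component,
{\tt arXiv:2611.19352}.

\bibitem{Kozyakin}
V. Kozyakin and A. Pokrovskii,
Estimates of amplitudes of transient regimes in quasi-controllable discrete
systems, {\tt arXiv:0908.4138}.

\bibitem{Lazarevic}
M. P. Lazarevi\'c and A. M. Spasi\'c,
Finite-time stability analysis of fractional order time-delay systems:
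Gronwall's approach, Math. Comput. Modelling {\bf 49} (2009), 475--481.

\bibitem{Mill}
V. M. Millionshchikov,
A proof of the attainability of the central exponents of linear systems,
Sibirsk. Mat. Zh. {\bf 10} (1969), 99--104.

\bibitem{Nguyen}
T. T. H. Nguyen, N. T. Nguyen and M. N. Tran,
Global fractional Halanay inequalities approach to finite-time stability of
nonlinear fractional order delay systems,
J. Math. Anal. Appl. {\bf 525} (2023), Paper No.~127145.

\bibitem{Olver}
F. W. J. Olver,
{\it Asymptotics and special functions}, Academic Press, New York, 1974.

\bibitem{Ransford}
T. Ransford,
{\it Potential theory in the complex plane},
Cambridge University Press, Cambridge, 1995.

\bibitem{Wirth}
F. Wirth,
Exponential stability of families of linear delay systems,
in: Proceedings of MTNS 2000, Perpignan, 2000.

\bibitem{ZT23}
H. Zitane and D. F. M. Torres,
Finite time stability of tempered fractional systems with time delays,
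Chaos Solitons Fractals {\bf 177} (2023), Art.~114265.

\bibitem{ZT24}
H. Zitane and D. F. M. Torres,
Stability criteria of nonlinear generalized proportional fractional delayed
systems, {\tt arXiv:2405.12256}.

\end{thebibliography}

\end{document}
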